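# The Minimax Detection Delay of Conditional Conformal Test Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional conformal test martingales (Shaer et al., 2026) monitor a stream against a fixed reference set, using bets that are fair conditionally on that set. They were introduced to detect shifts faster than standard conformal test martingales (CTMs), whose reference set absorbs post-shift data. We determine how far this approach can be improved by any choice of betting functions, confidence sets and learning algorithm.

For $s$-Hölder shifts of size $\Delta$, let $N_{\rm test}=\Delta^{-2-1/(2s)}$ and $N_{\rm est}=\Delta^{-2-1/s}$ be the classical sample sizes for testing and estimation. For $s>1/4$ and $n\gtrsim N_{\rm test}$ reference points, the best worst-case delay of a conditional test martingale has order
$$N_{\rm test}+\frac{N_{\rm est}^2}{n+N_{\rm est}}.$$
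A standard CTM with the same conditional type-I error guarantee has delay of order $N_{\rm test}$. Conditional betting can therefore be polynomially slower, and the gap approaches a quadratic one as $s\to0$.

## 1 Introduction

A monitor for a deployed model starts with a finite sample of normal behavior and must decide, as data arrive, whether that behavior has changed. Let $D_0=(X^0_1,\dots,X^0_n)$ be i.i.d. scores from an unknown continuous distribution $P$ with CDF $F$. We observe a stream independent of $D_0$ and test
$$H_0:X_t\overset{\rm i.i.d.}{\sim}P\qquad\text{against}\qquad H_1:X_t\overset{\rm i.i.d.}{\sim}Q\ne P .$$
Following Shaer et al. (2026), we require the alarm time $\tau$ to be *conditionally valid*: for every continuous $P$,
$$\mathbb P_{D_0}\big(\mathbb P_{H_0}(\tau<\infty\mid D_0)\le\alpha\big)\ge1-\delta. \tag{1}$$

Shaer et al. obtain (1) by comparing each score with $D_0$ alone and charging each bet for the error in estimating $F$. For most reference sets, the wealth is then a supermartingale given $D_0$. This avoids the test-time contamination of standard CTMs, and it gave faster detection in their experiments. Their bets respond only to the mean of the p-values, and they propose richer bets as future work. We ask what the best such extension can achieve.

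### Preview of Our Results and Key Contributions

We describe a shift by the density $1+\gamma$ of the ideal p-value $F(X_t)$. Fix $s>0$ and put $s_0=\lceil s\rceil-1$. Let $\mathcal H_s$ contain the functions on $[0,1]$ whose derivatives of orders $0,\dots,s_0$ are bounded by one in absolute value and satisfy $|\gamma^{(s_0)}(x)-\gamma^{(s_0)}(y)|\le|x-y|^{s-s_0}$. The alternatives are
$$\mathcal A(\Delta)=\Big\{(P,Q):\ P\text{ continuous},\ \tfrac{dQ}{dP}=1+\gamma\circ F,\ \gamma\in\mathcal H_s,\ \|\gamma\|_{L^2}\ge\Delta\Big\}.$$
Fix $\alpha,\delta,\beta>0$ with $\alpha+\delta+\beta<1$. The *delay* of a test is the least $T$ such that $\mathbb P_{P,Q}(\tau\le T)\ge1-\beta$ throughout $\mathcal A(\Delta)$. Table 1 gives the optimal delays.

| Reference size | Best conditional test martingale | Best standard CTM satisfying (1) |
|---|---|---|
| $n\ll N_{\rm test}$ | $\infty$ | $\infty$ |
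| $N_{\rm test}\lesssim n\lesssim N_{\rm est}$ | $N_{\rm est}$ | $N_{\rm test}$ |
| $N_{\rm est}\lesssim n\lesssim N_{\rm est}^2/N_{\rm test}$ | $N_{\rm est}^2/n$ | $N_{\rm test}$ |
| $n\gtrsim N_{\rm est}^2/N_{\rm test}$ | $N_{\rm test}$ | $N_{\rm test}$ |

**Table 1.** Minimax delay up to constant factors, for $s>1/4$. Here $N_{\rm test}=\Delta^{-2-1/(2s)}$ and $N_{\rm est}=\Delta^{-2-1/s}$.

For Lipschitz shifts, a standard CTM needs order $\Delta^{-5/2}$ reference points and as many stream points. With that reference set, every conditional test martingale needs order $\Delta^{-3}$ stream points. To match the standard CTM's delay, it needs order $\Delta^{-7/2}$ reference points.

Our contributions are the following.

1. We prove a delay lower bound for all conditional test martingales, including those that use the raw scores (Theorem 3.1).
2. We construct a conditional CTM that attains the optimal order, with no logarithmic loss (Theorem 3.2).
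3. We show that a standard CTM satisfies (1) with delay of order $N_{\rm test}$, which is optimal among all tests (Theorem 3.3 and Corollary 3.4).
4. We give a change to the penalty that removes the slowdown while keeping both the fixed reference set and (1) (Proposition 3.5).

## 2 Background and Related Work

### 2.1 Testing by Betting with a Fixed Reference Set

Let $\mathcal F_t=\sigma(D_0,X_1,\dots,X_t)$. A bettor chooses $\mathcal F_{t-1}$-measurable functions $b_t\ge0$ and has wealth $S_t=\prod_{i\le t}b_i(X_i)$. We call a bet *fair* if its conditional mean is at most one. When all bets are fair, Ville's (1939) inequality gives $\mathbb P(\exists t:S_t\ge1/\alpha)\le\alpha$.

**Definition 2.1.** The process $S$ is a *conditional test martingale* if, for every continuous $P$, with probability at least $1-\delta$ over $D_0\sim P^n$,
$$\int b_t\,dP\le1\quad\text{for all }t\text{ and }P^{t-1}\text{-almost every }(X_1,\dots,X_{t-1}). \tag{2}$$
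Its alarm time is $\tau=\inf\{t:S_t\ge1/\alpha\}$, which satisfies (1).

Let $\hat F_0$ be the empirical CDF of $D_0$ and let $\hat p_t=\hat F_0(X_t)$. We call $S$ a *conditional CTM* if it uses only these p-values and the ranks within $D_0$, which serve as a random seed. Independent uniform randomizers may also be attached to the observations without affecting our arguments.

Up to scaling and smoothing, Shaer et al. use the bet $1+\eta_t(\hat p_t-\frac12)-|\eta_t|\epsilon(\hat p_t)$, where $\eta_t$ is predictable and $\epsilon$ is the half-width of a confidence band for $F$. Condition (2) holds whenever the band covers $F$. Definition 2.1 covers any bets that are fair throughout any confidence set built from $D_0$.

### 2.2 Conformal Test Martingales

A standard CTM ranks $X_t$ in the growing pool $D_t=D_0\cup\{X_1,\dots,X_t\}$:
$$p_t=\frac{\#\{X\in D_t:X<X_t\}+U_t}{n+t},\qquad U_t\overset{\rm i.i.d.}{\sim}\mathrm{Unif}[0,1].$$
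Under $H_0$ these p-values are i.i.d. uniform (Vovk et al., 2003). A standard CTM is a nonnegative martingale in their filtration that starts at one. With threshold $1/(\alpha\delta)$, its false alarm probability is at most $\alpha\delta$. Markov's inequality then gives (1). We always use this threshold, so both kinds of martingale have the same guarantee.

### 2.3 Additional Related Work

Liu et al. (2026) improve the conditional CTM for late changes using restarted portfolios. Their method satisfies Definition 2.1. They also prove that the delay of every anytime-valid detector must grow logarithmically with the change time. Kuang and Xia (2026) construct marginally valid rank martingales that outperform the original conditional CTM in experiments. They show that (1) with $\delta=0$ allows no power, and that a finite reference set caps the power of every distribution-free test. Bhattacharyya and Ramdas (2026) obtain first-order optimal conformal detectors as the pre-change sample grows.

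The lower bounds in these works apply to all valid tests. To our knowledge, no earlier result separates conditional test martingales from other tests satisfying (1).

Our starting point is the observation of Ramdas et al. (2022) that a supermartingale under several laws remains one under their predictable mixtures. They, and Gangrade et al. (2023), use this to rule out nontrivial supermartingales for certain nulls. Here the set of laws is random and chosen by the designer, and powerful supermartingales exist. The new task is to show how long they must wait.

The rate $N_{\rm test}$ and the use of bump perturbations for testing are due to Ingster (1987). See Tsybakov (2009) for $N_{\rm est}$, and Arias-Castro et al. (2018) for binned two-sample tests. Theorem 3.3 combines such a test with the Doob martingale construction studied by Koning and van Meer (2025).

## 3 Main Results

Constants $c,C>0$ may depend on $s,\alpha,\delta,\beta$, but not on $n$ or $\Delta$. Every statement assumes that $\Delta$ is below such a constant. Write
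$$N_{\rm learn}=\frac{N_{\rm est}^2}{n+N_{\rm est}},\qquad N_{\rm bin}=\Delta^{-1/s}\ln(1/\Delta).$$
The quantity $N_{\rm bin}$ enters only in side conditions. It is always $o(N_{\rm est})$, and it is $o(N_{\rm test})$ when $s>1/4$. Appendix A contains the proofs.

### 3.1 A Lower Bound for Conditional Betting

**Theorem 3.1.** Let $s,\varepsilon>0$. There are $c,C,\Delta_0>0$, depending only on $s$ and $\varepsilon$, such that the following holds whenever $\Delta\le\Delta_0$ and $N_{\rm learn}\ge CN_{\rm bin}$. For every conditional test martingale, some $(P,Q)\in\mathcal A(\Delta)$ satisfies
$$\mathbb P_{P,Q}\big(\tau\le cN_{\rm learn}\big)\le\alpha+\delta+\varepsilon .$$

Until time $cN_{\rm learn}$, then, the worst-case power barely exceeds the two error budgets combined. The bettor may know $s$ and $\Delta$. The proof uses (2) only for smooth densities within $O(\Delta)$ of uniform.

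Here is the intuition. The distributions satisfying (2) form a convex confidence set, fixed before the stream begins. No bet has an expected gain while the best forecast of the next score lies in this set. Divide the scores into $k\asymp\Delta^{-1/s}$ cells. The reference data leave an uncertainty of order $\min\{\Delta,\sqrt{k/n}\}$ in each cell. After $t$ observations, the forecast has moved by about $\Delta^2\sqrt{t/k}$ per cell. The two become comparable at $t\asymp N_{\rm learn}$.

The proof makes this comparison in the convex order, so it applies to confidence sets of every shape.

### 3.2 Forming a Matching Test

When $n\ll N_{\rm est}$, the reference histogram has error much larger than $\Delta$. Conditional betting is still possible, because the *size* of that error is known accurately. We use a confidence ball whose radius is correct to leading order, and learn a direction that separates $Q$ from it.

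For $x,y\in\mathbb R^k$, put $\langle x,y\rangle=k\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$. For large constants $C_0,C_1$, set
$$k=\lceil C_0\Delta^{-1/s}\rceil,\quad m=\lfloor n/2\rfloor,\quad \kappa^2=\frac{160}{\alpha\delta\beta},\quad r^2=\frac{k+\kappa\sqrt k}{m},$$
$$N=\Big\lceil\frac{C_1\sqrt k}{\Delta^2}\Big\rceil,\qquad M=N+\Big\lceil\frac{256k^2}{\Delta^2(k+m\Delta^2)}\Big\rceil .$$

**Algorithm 1 (conditional CTM with a confidence ball).**

1. Let $\ell=\lfloor(m+1)/k\rfloor$. Sort the first $k\ell-1$ reference points. Cut the line into $k$ cells at the points of ranks $\ell,2\ell,\dots,(k-1)\ell$. Write $j(x)$ for the cell containing $x$.
2. Let $\hat w$ be the cell frequencies of the last $m$ reference points.
3. Set $b_t\equiv1$ for $t\le M$. Let $\hat q$ be the cell frequencies of $X_1,\dots,X_M$, and put $z=\hat q-\hat w$.
4. Define $Y(x)=kz_{j(x)}-\langle\hat w,z\rangle-r\|z\|$. For $t>M$, use $b_t=1+Y/\sqrt k$ if $\max_x|Y(x)|\le\sqrt k/2$, and $b_t\equiv1$ otherwise.
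5. Reject when $S_t\ge1/\alpha$.

The term $r\|z\|$ plays the role of the penalty of Shaer et al.

**Theorem 3.2.** Let $s>1/4$ and $n\ge CN_{\rm test}$. Algorithm 1 is a conditional CTM with delay at most $M+N\le C(N_{\rm test}+N_{\rm learn})$.

### 3.3 Comparison with Standard CTMs

**Theorem 3.3.** Let $s>0$ and $n\ge C(N_{\rm test}+N_{\rm bin})$. Some standard CTM with threshold $1/(\alpha\delta)$ has delay at most $CN_{\rm test}$.

**Corollary 3.4.** Let $s>1/4$. If $n\le cN_{\rm test}$, every conditionally valid test has infinite delay. If $n\ge CN_{\rm test}$, the least possible delay has order

- $N_{\rm test}$ among all conditionally valid tests, and also among standard CTMs;
- $N_{\rm test}+N_{\rm learn}$ among conditional test martingales, and also among conditional CTMs.

**Remark.** For any $s>0$, Theorems 3.1 and 3.3 both apply at $n=\lceil N_{\rm est}\rceil$. A standard CTM then has delay $O(N_{\rm test})$, while every conditional test martingale has delay $\Omega\big(N_{\rm test}^{(4s+2)/(4s+1)}\big)$. The exponent tends to two as $s\to0$.

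### 3.4 Practical Consideration: Avoiding the Slowdown

Condition (2) demands fair bets after almost every history, including histories that are very unlikely under $H_0$. Guarantee (1) only needs fair bets after most histories. Using this freedom removes the slowdown.

**Proposition 3.5.** Let $s>1/4$ and $n\ge CN_{\rm test}$. In Algorithm 1, set $M=N$, replace $r\|z\|$ by $k/m+\Delta^2/40$, and reject at $2/\alpha$. The resulting test satisfies (1) and has delay at most $2N\le CN_{\rm test}$.

## 4 Discussion

For the smooth shifts in Table 1, contamination does not affect the minimax order of the delay. Requiring a supermartingale given $D_0$ can cost a polynomial factor, and no choice of bets or confidence set removes that cost. This is consistent with the results of Shaer et al. on location shifts, where only the sign and size of a single bet must be learned.

Our results concern rates at fixed error levels. We have not optimized constants or run experiments, and our tests are tuned to $s$ and $\Delta$. We leave open the cost of adaptation, the rate for late change-points, and the full dependence on $n$ when $s\le1/4$.

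## References

Arias-Castro, E., Pelletier, B., and Saligrama, V. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 2018.

Bhattacharyya, S. and Ramdas, A. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Gangrade, A., Rinaldo, A., and Ramdas, A. A sequential test for log-concavity. arXiv:2301.03542, 2023.

Ingster, Yu. I. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 1987.

Koning, N. W. and van Meer, S. Sequentializing a test: anytime validity is free. arXiv:2501.03982, 2025.

Kuang, Q. and Xia, Y. Anytime-valid distribution shift detection via predictive rank martingales. arXiv:2609.00536, 2026.

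Liu, T., Prinster, D., and Orabona, F. Monitoring for shifts at unknown times: parameter-free conditional conformal martingales. arXiv:2610.17343, 2026.

Ramdas, A., Ruf, J., Larsson, M., and Koolen, W. M. Testing exchangeability: fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning*, 2022.

Shaer, S., Bar, Y., Prinster, D., and Romano, Y. Testing for distribution shifts with conditional conformal test martingales. *ICML*, 2026. arXiv:2602.13848.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Vovk, V., Nouretdinov, I., and Gammerman, A. Testing exchangeability on-line. *ICML*, 2003.

## A Proofs

We write $|\cdot|$ for the Euclidean norm. A binomial variable $V$ satisfies $\mathbb E2^V\le e^{\mathbb EV}$, so Markov's inequality gives
$$\mathbb P\big(V\ge2\mathbb EV+2\log_2k\big)\le k^{-2}. \tag{3}$$

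### A.1 Proof of Theorem 3.1

We begin with the key comparison. In its application, $K$ describes the remaining uncertainty about $P$ in one cell, and $Z$ describes the forecast of $Q$ there.

**Lemma A.1.** Let $L\ge2$ be an integer. Let $K$ take the values $0,\dots,L$ with positive probabilities $\omega_l$ satisfying
$$\omega_l^2\le2\omega_{l-1}\omega_{l+1}\qquad(0<l<L). \tag{4}$$
Let $B$ be Bernoulli with mean $\mathbb EK/L$. Given $B$, observe $O\sim\mathbb P_B$, where $\mathbb P_0,\mathbb P_1$ are equivalent and $R=d\mathbb P_1/d\mathbb P_0$ satisfies
$$\max\{\mathbb E_0R^{1+\lambda},\ \mathbb E_1R^{-1-\lambda}\}\le\exp(e^{-14}\lambda^2/L^2)\qquad(\lambda\ge1). \tag{5}$$
Then $Z=L\,\mathbb E[B\mid O]$ satisfies $\mathbb E\phi(Z)\le\mathbb E\phi(K)$ for every continuous convex $\phi$ on $[0,L]$.

*Proof.* Put $x=\mathbb EK=\mathbb EZ\in(0,L)$, and let $u_i=\mathbb E(K-i)_+$ for integers $i$. The linear interpolant of $\phi$ at the integers dominates $\phi$ and agrees with it at $K$. It is an affine function plus a nonnegative combination of the functions $(\cdot-i)_+$. It therefore suffices to show
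$$\mathbb E(Z-i)_+\le u_i\qquad(1\le i\le L-1).$$
Since the means agree, this is equivalent to $\mathbb E(i-Z)_+\le\mathbb E(i-K)_+$. The hypotheses are invariant under $(K,B)\mapsto(L-K,1-B)$, so we may assume $i\ge x$. Set
$$a=\lceil x\rceil,\qquad d=i-a+1\ge1,\qquad y=\min\{x,1\}.$$

*Lower bound on $u_i$.* For $0\le l\le L-2$,
$$u_l\le\omega_{l+1}+2u_{l+1},\qquad \omega_{l+1}^2\le2\omega_l\omega_{l+2}\le2u_{l-1}u_{l+1},\qquad u_{l+1}\le u_{l-1}.$$
These give
$$u_l^2\le(2+\sqrt2)^2u_{l-1}u_{l+1}\le12u_{l-1}u_{l+1}. \tag{6}$$

We claim that $u_{a-1}\ge y/4$. If $a=1$, then $u_0=x=y$. If $a\ge2$, then $\mathbb P(K\ge a)\le u_{a-1}$. Because $x>a-1$, also
$$\mathbb P(K\le a-2)\le\mathbb E(a-1-K)_+\le u_{a-1}.$$
Thus $u_{a-1}<1/4$ would force $\omega_{a-1}>1/2$ and $\omega_{a-2},\omega_a<1/4$, contradicting (4).

Since $u_{a-2}\le u_{a-1}+1$, it follows that $u_{a-1}/u_{a-2}\ge y/5$. Applying (6) for $l=a-1,\dots,i-1$ yields
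$$u_i\ge\frac y4\Big(\frac y5\Big)^d12^{-d(d+1)/2}\ge y^{d+1}e^{-6d^2}. \tag{7}$$

*Upper bound on $\mathbb E(Z-i)_+$.* By Bayes' rule and $i\ge x$,
$$\mathbb E(Z-i)_+=\frac1L\mathbb E_0\big((L-i)xR-i(L-x)\big)_+\le\mathbb E_0(xR-i)_+ .$$
For $v,\lambda>0$ we have $(v-i)_+\le v\,(\ln(v/i))_+\le v(v/i)^\lambda/\lambda$. Hence
$$\mathbb E(Z-i)_+\le\frac x\lambda\Big(\frac xa\Big)^\lambda\Big(\frac ai\Big)^\lambda\,\mathbb E_0R^{1+\lambda}.$$
Take $\lambda=e^7dL$. Use $x\le yL$, $x/a\le y$, $a/i\le e^{-(d-1)/L}$ and (5). The four factors are then at most $ye^{-7}$, $y^d$, $\exp(-e^7d(d-1))$ and $e^{d^2}$, respectively. Since $7+e^7d(d-1)\ge7d^2$ for integers $d\ge1$, their product is at most $y^{d+1}e^{-6d^2}$. Comparison with (7) finishes the proof. ∎

**Step 1: a family of distributions.** Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $|\psi|\le1$. For a small constant $c_s$, set
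$$h=7\Delta/\|\psi\|_{L^2},\qquad k=\lfloor(c_s/h)^{1/s}\rfloor .$$
This $k$ has the same order as the one in Algorithm 1, and $k/h^2\asymp N_{\rm est}$. For small $\Delta$ we have $h\le1/2$ and $2h^2\log_2k\le1$. For $\theta\in[-h,h]^k$, let $P_\theta$ have density
$$f_\theta(x)=1+\sum_{j=1}^k\theta_j\psi(kx-j+1),\qquad x\in[0,1].$$
The map $\theta\mapsto f_\theta$ is affine, and $1/2\le f_\theta\le3/2$. Each cell $[(j-1)/k,j/k)$ has mass $1/k$.

We claim that, for $\xi,\zeta\in[-h,h]^k$,
$$|\zeta-\xi|^2\ge kh^2/24\quad\Longrightarrow\quad(P_\xi,P_\zeta)\in\mathcal A(\Delta). \tag{8}$$
The CDF of $P_\xi$ maps each cell onto itself. On cell $j$, the function $\gamma$ associated with this pair is $\gamma(u)=(\zeta_j-\xi_j)g_{\xi_j}(ku-j+1)$, where
$$g_a=\frac{\psi}{1+a\psi}\circ\Psi_a^{-1},\qquad \Psi_a(x)=x+a\int_0^x\psi .$$
Each $g_a$ vanishes near $0$ and $1$, and each of its derivatives is bounded uniformly over $|a|\le1/2$. Therefore $\|\gamma^{(i)}\|_\infty\le Chk^i$ for $i\le s_0+1$, and
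$$|\gamma^{(s_0)}(u)-\gamma^{(s_0)}(v)|\le Chk^{s_0}\min\{2,k|u-v|\}\le2Chk^s|u-v|^{s-s_0}.$$
So $\gamma\in\mathcal H_s$ when $c_s$ is small. Finally,
$$\|\gamma\|_{L^2}^2=\int\frac{(f_\zeta-f_\xi)^2}{f_\xi}\ge\frac{\|\psi\|_{L^2}^2\,|\zeta-\xi|^2}{2k}\ge\Delta^2,$$
which proves (8).

**Step 2: the prior.** Let $L=\lceil(8+16nh^2/k)^{1/2}\rceil$. Independently for each cell, draw
$$K_j\sim\mathrm{Unif}\{0,\dots,L\},\qquad B_j\mid K_j\sim\mathrm{Bernoulli}(K_j/L).$$
Set $\xi_j=hK_j/L$ and $\zeta_j=hB_j$. Draw $D_0$ from $P_\xi$ and the stream from $P_\zeta$. Probabilities in the rest of this proof refer to this joint model.

We have $\mathbb E(B_j-K_j/L)^2=(L-1)/(6L)\ge1/12$. By Chebyshev's inequality and (8), the pair $(P_\xi,P_\zeta)$ lies in $\mathcal A(\Delta)$ with probability $1-O(1/k)$, uniformly in $n$.

Let $T=\lfloor cN_{\rm learn}\rfloor$. Note that $k/(h^2L^2)\asymp N_{\rm learn}$ and $k\log_2k\asymp N_{\rm bin}$. Choosing the theorem's $c$ small and its $C$ large ensures
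$$16(T+k\log_2k)\le e^{-14}\frac{k}{h^2L^2}. \tag{9}$$

**Step 3: the confidence set defined by the bets.** Let $\Theta=\Theta(D_0)$ be the set of $\theta\in[0,h]^k$ such that $\int b_tf_\theta\le1$ for all $t$ and Lebesgue-almost every history in $[0,1]^{t-1}$. This set is convex, and it is closed by Fatou's lemma. Using a countable dense subset of $\Theta$ and Fatou's lemma again, we can choose the exceptional histories independently of $\theta\in\Theta$. The event $\{\xi\in\Theta(D_0)\}$ is measurable by Tonelli's theorem.

Every $P_\theta$ is equivalent to Lebesgue measure. Applying Definition 2.1 to each possible $P_\xi$ therefore shows that
$$\pi:=\mathbb P(\xi\in\Theta\mid D_0)\quad\text{satisfies}\quad\mathbb E\pi\ge1-\delta. \tag{10}$$

Fix $D_0$ with $\pi>0$, and let $\rho(\theta)$ be the Euclidean distance from $\theta$ to $\Theta$. This function is convex and 1-Lipschitz. The likelihood factorizes over cells, so the coordinates of $\xi$ are independent given $D_0$.

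Let $\xi^{(j)}$ be $\xi$ with coordinate $j$ resampled, and let $g$ be a subgradient of $\rho$ at $\xi$. Then $|g|\le1$ and $(\rho(\xi)-\rho(\xi^{(j)}))_+\le h|g_j|$. The Efron–Stein inequality gives
$$\operatorname{Var}(\rho(\xi)\mid D_0)\le\sum_j\mathbb E\big[(\rho(\xi)-\rho(\xi^{(j)}))_+^2\mid D_0\big]\le h^2 .$$
This is the usual convex Poincaré argument (Boucheron et al., 2013, Chapter 3). Since $\rho(\xi)=0$ with conditional probability $\pi$, Cauchy–Schwarz gives $\mathbb E[\rho(\xi)\mid D_0]^2\le(1-\pi)\mathbb E[\rho(\xi)^2\mid D_0]$. Hence
$$\mathbb E[\rho(\xi)^2\mid D_0]\le h^2/\pi. \tag{11}$$

**Step 4: the forecast stays close to $\Theta$.** Let $\mu_t=\mathbb E[\zeta\mid\mathcal F_t]$. Because $f_\theta$ is affine in $\theta$, the conditional density of $X_{t+1}$ given $\mathcal F_t$ is $f_{\mu_t}$.

Call $D_0$ *regular* if each cell contains at most $2n/k+2\log_2k$ of its points. By (3), this has probability at least $1-1/k$. Fix a regular $D_0$ with $\pi>0$.

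Suppose cell $j$ contains $n_j$ reference points, at which the bump takes the values $\psi_1,\dots,\psi_{n_j}$. The posterior probabilities of $K_j$ are $\omega_l\propto\prod_i(1+hl\psi_i/L)$. Since $8n_jh^2\le L^2$,
$$\frac{\omega_{l-1}\omega_{l+1}}{\omega_l^2}=\prod_i\Big(1-\frac{(h\psi_i/L)^2}{(1+hl\psi_i/L)^2}\Big)\ge1-\frac{4n_jh^2}{L^2}\ge\frac12 .$$
Thus (4) holds. By construction, $\mathbb E[B_j\mid D_0]=\mathbb E[K_j\mid D_0]/L$.

Let $J$ be the list of cells containing $X_1,\dots,X_T$. It is independent of $(\xi,\zeta,D_0)$. By (3), with probability at least $1-1/k$, each cell occurs in $J$ at most $2T/k+2\log_2k$ times. Fix such a $J$ and a time $t\le T$.

Suppose cell $j$ has received $t_j$ stream points by time $t$. Given $B_j$, their rescaled positions are i.i.d. with density $1+hB_j\psi$. The one-point likelihood ratio, in either direction, has the form $1+V$, where $|V|\le2h$ and $V$ has mean zero under the law in the denominator. For $\lambda\ge1$, Hoeffding's lemma gives
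$$\mathbb E(1+V)^{1+\lambda}\le\mathbb Ee^{(1+\lambda)V}\le e^{8h^2\lambda^2}.$$
By (9), $8t_jh^2\le e^{-14}/L^2$, so (5) holds for the observations in this cell.

Lemma A.1 now shows that, given $(D_0,J)$, every continuous convex function of $\mu_{t,j}$ has expectation at most that of the same function of $\xi_j$. The coordinates of $\mu_t$ are conditionally independent, because each depends on the stream only through its own cell. Replacing one coordinate at a time in the convex function $\rho^2$ gives
$$\mathbb E[\rho(\mu_t)^2\mid D_0,J]\le\mathbb E[\rho(\xi)^2\mid D_0].$$
For the excluded lists $J$, use $\rho(\mu_t)^2\le kh^2$. Together with (11), this yields
$$\mathbb E[\rho(\mu_t)^2\mid D_0]\le h^2/\pi+h^2\le2h^2/\pi\qquad(0\le t\le T). \tag{12}$$

**Step 5: change of measure.** Keep $D_0$ fixed, and let $\tilde\mu_t$ be the Euclidean projection of $\mu_t$ onto $\Theta$. Both are functions of the history. Define a law $\tilde{\mathbb P}$ for $(X_1,\dots,X_T)$ by giving $X_{t+1}$ the conditional density $f_{\tilde\mu_t}$. This law is absolutely continuous, so Step 3 shows that every bet is almost surely fair under it. Ville's inequality gives $\tilde{\mathbb P}(\tau\le T)\le\alpha$.

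For any $\theta,\theta'\in[0,h]^k$,
$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\int\frac{(f_\theta-f_{\theta'})^2}{f_{\theta'}}\le\frac{2|\theta-\theta'|^2}{k}.$$
By the chain rule and (12), the laws of the first $T$ stream points satisfy
$$\mathrm{KL}\big(\mathbb P(\cdot\mid D_0)\,\|\,\tilde{\mathbb P}\big)\le\frac{4Th^2}{k\pi}.$$
Pinsker's inequality then gives
$$\mathbb P(\tau\le T\mid D_0)\le\alpha+\min\Big\{1,\sqrt{\frac{2Th^2}{k\pi}}\Big\}\le\alpha+(1-\pi)+\sqrt{\frac{2Th^2}{k}},$$
where we used $\min\{1,v\}\le1-\pi+\pi v$. The final bound is trivial when $\pi=0$. Averaging over $D_0$ and using (10),
$$\mathbb P(\tau\le T)\le\alpha+\delta+\sqrt{2Th^2/k}+1/k .$$

Since $N_{\rm learn}\le N_{\rm est}\asymp k/h^2$, the square root is at most $\varepsilon/2$ for small $c$. The prior gives $\mathcal A(\Delta)$ probability $1-O(1/k)$. For small $\Delta$, some pair in $\mathcal A(\Delta)$ therefore has $\mathbb P_{P,Q}(\tau\le T)\le\alpha+\delta+\varepsilon$. ∎

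### A.2 Proof of Theorem 3.2

We return to the notation of Section 3.2. The algorithm uses only ranks, so we may apply $F$ to all scores. Then $P$ is uniform and $Q$ has density $1+\gamma\le2$.

Let $w$ and $q$ be the cell probabilities under $P$ and $Q$, and put
$$\sigma=\|q-w\|,\qquad v=q-\hat w,\qquad \epsilon_0=20/\kappa^2=\alpha\delta\beta/8 .$$
Under $H_0$ we have $q=w$ and $\sigma=0$. Take $\Delta$ small enough that $k\ge\max\{64,\kappa^2\}$, which implies $1/k\le\epsilon_0$. The next two lemmas hold for every $s>0$, provided $n\ge CN_{\rm bin}$.

**Lemma A.2.** The event $G=\{\frac1{2k}\le w_j\le\frac2k\text{ for all }j\}$ has probability at least $1-\epsilon_0$. If $C_0$ is large and $(P,Q)\in\mathcal A(\Delta)$, then $\sigma^2\ge\Delta^2/4$ on $G$.

*Proof.* Each $w_j$ has the law of the $\ell$-th smallest of $k\ell-1$ uniform variables. Therefore
$$\mathbb P\big(w_j>\tfrac2k\big)=\mathbb P\big(\mathrm{Bin}(k\ell-1,\tfrac2k)<\ell\big),\qquad \mathbb P\big(w_j<\tfrac1{2k}\big)=\mathbb P\big(\mathrm{Bin}(k\ell-1,\tfrac1{2k})\ge\ell\big).$$
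Both are at most $e^{-c\ell}$ by Chernoff's bound. The assumption on $n$ makes $\ell$ at least a large multiple of $\ln k$, so $\mathbb P(G^c)\le1/k$.

Let $\bar\gamma$ be the cellwise average of $\gamma$. We show that $\|\gamma-\bar\gamma\|_{L^2}\le\|\gamma\|_{L^2}/2$ on $G$ when $C_0$ is large. For $s\le1$, this follows from $|\gamma-\bar\gamma|\le(2/k)^s$.

For $s>1$, Poincaré's inequality on each cell gives $\|\gamma-\bar\gamma\|_{L^2}\le(2/k)\|\gamma'\|_{L^2}$. To bound the derivative, divide $[0,1]$ into $l=\lceil\Delta^{-1/s}\rceil$ equal intervals. On each, let $g$ be the Taylor polynomial of $\gamma$ of degree $s_0$ at the left endpoint. Then $|\gamma-g|\le l^{-s}$ and $|\gamma'-g'|\le l^{1-s}$. Equivalence of norms on polynomials of fixed degree gives $\|g'\|_{L^2}\le Cl\|g\|_{L^2}$, with $g'$ taken piecewise. Since $l^{-s}\le\Delta\le\|\gamma\|_{L^2}$, we get $\|\gamma'\|_{L^2}\le Cl\|\gamma\|_{L^2}$, which suffices.

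Writing $\bar\gamma_j$ for the value of $\bar\gamma$ on cell $j$, we conclude that
$$\sigma^2=k\sum_jw_j^2\bar\gamma_j^2\ge\tfrac12\|\bar\gamma\|_{L^2}^2\ge\tfrac38\|\gamma\|_{L^2}^2\ge\Delta^2/4.\qquad∎$$

**Lemma A.3.** Let $C_1\ge6600\kappa$, and let $m$ and $M$ be any sample sizes at least $N$. Under $H_0$ or any alternative in $\mathcal A(\Delta)$, we have $\|\hat w-w\|\le r$ with probability at least $1-2\epsilon_0$. With probability at least $1-3\epsilon_0$, the event $G$ holds and
$$\Big|\langle v,z\rangle-\sigma^2-\frac km\Big|\le\frac{\sigma^2+\Delta^2}{40},\qquad\Big|\|z\|^2-\sigma^2-\frac km-\frac kM\Big|\le\frac{\sigma^2+\Delta^2}{40}. \tag{13}$$

*Proof.* Consider $l$ independent draws from a probability vector $u$ with $\max_ju_j\le4/k$. Let $y_i$ be the indicator vector of draw $i$ minus $u$, and let $e=l^{-1}\sum_iy_i$. For every fixed vector $x$,
$$\mathbb E\langle x,y_i\rangle^2\le k^2\sum_ju_jx_j^2\le4\|x\|^2 .$$
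Also $\mathbb E\|y_i\|^2\le k$ and $\big|\|y_i\|^2-k\big|\le8$. The terms $\langle y_i,y_{i'}\rangle$ with $i<i'$ are centered and uncorrelated, with second moments at most $4k$. Hence
$$\mathbb E\langle x,e\rangle^2\le\frac{4\|x\|^2}{l},\qquad \mathbb E\Big(\|e\|^2-\frac kl\Big)^2\le\frac{(8+\sqrt{8k})^2}{l^2}\le\frac{16k}{l^2}.$$
By Chebyshev's inequality, with probability at least $1-\epsilon_0$,
$$|\langle x,e\rangle|\le\kappa\|x\|/\sqrt l,\qquad\big|\|e\|^2-k/l\big|\le\kappa\sqrt k/l. \tag{14}$$

Condition on the cells and assume $G$. Both $w$ and $q$ are then bounded by $4/k$. Apply (14) to $e_1=\hat w-w$ with $x=q-w$. This gives $\|e_1\|\le r$ and proves the first claim. Then, given $D_0$, apply (14) to $e_2=\hat q-q$ with $x=v$. We have
$$\langle v,z\rangle=\sigma^2-2\langle q-w,e_1\rangle+\|e_1\|^2+\langle v,e_2\rangle,\qquad \|z\|^2=\langle v,z\rangle+\langle v,e_2\rangle+\|e_2\|^2 .$$
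Put $\nu=\kappa\sqrt k/N\le\Delta^2/6600$. Since $\|v\|\le\sigma+r\le\sigma+\sqrt{2k/N}$, both errors in (13) are at most
$$\frac{4\kappa\sigma}{\sqrt N}+5\nu\le\frac{\sigma^2}{40}+\frac{160\kappa^2}{N}+5\nu\le\frac{\sigma^2}{40}+165\nu\le\frac{\sigma^2+\Delta^2}{40}.\qquad∎$$

We now prove the theorem. Its assumptions ensure $m\ge N$ and $n\ge CN_{\rm bin}$.

**Validity.** The event $\|\hat w-w\|\le r$ depends on the data only through $D_0$ and has probability at least $1-\delta$. On this event, for every possible $z$,
$$\int Y\,dP=\langle w-\hat w,z\rangle-r\|z\|\le0 .$$
Thus (2) holds.

**Expected gain.** Fix an alternative and work on the event in (13). Since $\Delta^2\le4\sigma^2$, both errors there are at most $\sigma^2/8$. Put $a=k/m$. We have $r^2\le2a$ and $r^2\le a+\nu\le a+\sigma^2/8$. The choice of $M$ gives
$$M\ge\frac{256ak}{\Delta^2(a+\Delta^2)}\ge\frac{16ak}{\sigma^2(a+\sigma^2)}.$$
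Consequently,
$$\begin{aligned}r^2\|z\|^2&\le\big(a+\tfrac18\sigma^2\big)\big(a+\tfrac98\sigma^2\big)+2ak/M\\&\le\big(a+\tfrac58\sigma^2\big)^2+\tfrac18\sigma^2(a+\sigma^2)\le\big(a+\tfrac34\sigma^2\big)^2 .\end{aligned}$$
The expected gain $\Gamma=\int Y\,dQ=\langle v,z\rangle-r\|z\|$ therefore satisfies
$$\tfrac18\sigma^2\le\Gamma\le\tfrac98\sigma^2+k/N. \tag{15}$$

**Stopping time.** Since $s>1/4$, we have $N\ge2k\log_2k$ for small $\Delta$. By (3), outside an additional event of probability $2/k$, all entries of $\hat w$ and $\hat q$ are at most $9/k$. Then $|kz_j|\le9$, $\|z\|\le9$ and $r\le1$. Thus $|Y|\le27\le\sqrt k/2$ for small $\Delta$, and the bets are placed.

Condition on such a history up to time $M$. By (13) and (15),
$$\mathbb E_QY^2=\operatorname{Var}_QY+\Gamma^2\le4\|z\|^2+27\Gamma\le35(\sigma^2+k/N).$$
Let $W=Y/\sqrt k$ and $\Lambda=N\sigma^2/\sqrt k\ge C_1/4$. For large $C_1$ and small $\Delta$,
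$$N\,\mathbb E_QW\ge\Lambda/8,\qquad N\,\mathbb E_QW^2\le35(\Lambda/\sqrt k+1)\le\Lambda/16 .$$

Since $|W|\le1/2$, we have $\ln(1+W)\ge W-W^2$ and $|\ln(1+W)|\le2|W|$. The variable $\ln S_{M+N}$ is a sum of $N$ independent copies of $\ln(1+W)$. Its mean is therefore at least $\Lambda/16$, and its variance is at most $\Lambda/4$. By Chebyshev's inequality, it is at least $\Lambda/32$ with probability at least $1-256/\Lambda$.

Choose $C_1$ so that $\Lambda/32\ge\ln(2/\alpha)$ and $256/\Lambda\le\beta/4$. Then $S_{M+N}\ge2/\alpha$ except with total probability at most $3\epsilon_0+2/k+\beta/4\le\beta$. Finally, $k/\Delta^2\asymp N_{\rm est}$ and $m\asymp n$, so $M+N\asymp N_{\rm test}+N_{\rm learn}$. ∎

### A.3 Proof of Theorem 3.3

Run steps 1–3 of Algorithm 1 with $M=N$, and let
$$\varphi=\mathbf 1\big\{\|z\|^2\ge k/m+k/N+\Delta^2/8\big\}.$$
Lemmas A.2 and A.3 give $\mathbb E_{H_0}\varphi\le3\epsilon_0\le\alpha\delta/2$. They also give $\mathbb E_{P,Q}(1-\varphi)\le3\epsilon_0\le\beta/2$ throughout $\mathcal A(\Delta)$, because $\frac78\sigma^2>\Delta^2/8$ on $G$.

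Let $\bar\varphi$ be the average of $\varphi$ over the $n!$ orderings of $D_0$. It has the same expectation as $\varphi$ under both hypotheses. It depends only on the positions of $X_1,\dots,X_N$ in the sorted pool $D_N$. These positions are determined by the insertion ranks $\lfloor(n+t)p_t\rfloor$, so $\bar\varphi$ is a function of $p_1,\dots,p_N$. Define
$$S_t=1+\frac2{\alpha\delta}\Big(\mathbb E_{H_0}[\bar\varphi\mid p_1,\dots,p_t]-\mathbb E_{H_0}\bar\varphi\Big).$$
The expectations integrate over i.i.d. uniform p-values and do not depend on $P$. The process is nonnegative and starts at one, so it is a standard CTM.

If $\bar\varphi\ge1/2$, then $S_N\ge1/(\alpha\delta)$. Under any alternative, Markov's inequality gives $\mathbb P_{P,Q}(\bar\varphi<1/2)\le\beta$. ∎

### A.4 Proof of Corollary 3.4

We first recall Ingster's lower bound, using $h$, $k$ and $P_\theta$ from Appendix A.1. Let $\theta$ be uniform on $\{-h,h\}^k$. By (8), both $(P_0,P_\theta)$ and $(P_\theta,P_0)$ lie in $\mathcal A(\Delta)$. With $\theta'$ an independent copy, for every sample size $l$,
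$$1+\chi^2\big(\mathbb EP_\theta^l\,\|\,P_0^l\big)=\mathbb E\Big(1+\frac{\|\psi\|_{L^2}^2}{k}\sum_j\theta_j\theta'_j\Big)^l\le\cosh(lh^2/k)^k\le e^{l^2h^4/(2k)} .$$
For $l\le cN_{\rm test}$, these two laws are therefore at total variation distance less than $1-\alpha-\delta-\beta$.

A conditionally valid test rejects under the null $P_0$ with probability at most $\alpha+\delta$. The pairs $(P_\theta,P_0)$, with $l=n$, show that its delay is infinite when $n\le cN_{\rm test}$. The pairs $(P_0,P_\theta)$, with $l=\lfloor cN_{\rm test}\rfloor$, show that its delay exceeds $cN_{\rm test}$ for every $n$.

If $N_{\rm learn}\le N_{\rm test}$, this also gives the claimed lower bound for conditional test martingales. Otherwise, $s>1/4$ implies $N_{\rm learn}\ge CN_{\rm bin}$ for small $\Delta$, and we apply Theorem 3.1 with $\varepsilon=(1-\alpha-\delta-\beta)/2$. Theorems 3.2 and 3.3 give the matching upper bounds. ∎

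### A.5 Proof of Proposition 3.5

Under $H_0$, the modified bets are fair on the $\mathcal F_N$-measurable event
$$E=\big\{\langle w-\hat w,z\rangle\le k/m+\Delta^2/40\big\}.$$
By (13) with $\sigma=0$, we have $\mathbb P_{H_0}(E^c)\le\alpha\delta/2$. Markov's inequality gives $\mathbb P_{H_0}(E^c\mid D_0)\le\alpha/2$ with probability at least $1-\delta$. On $E$, Ville's inequality bounds the conditional probability of reaching $2/\alpha$ by $\alpha/2$. This proves (1).

Under an alternative, the expected gain is $\Gamma=\langle v,z\rangle-k/m-\Delta^2/40$. On the event in (13), it lies between $\frac78\sigma^2-\frac1{10}\sigma^2$ and $\frac98\sigma^2$, so (15) holds. The new penalty is at most one, so the bound $|Y|\le27$ also holds. The stopping time argument of Appendix A.2 then gives $S_{2N}\ge2/\alpha$ with probability at least $1-\beta$. ∎
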